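\documentclass[journal,letterpaper,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,bm,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\E}{\mathsf{E}}
\newcommand{\tr}{\mathsf{tr}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\est}{\hat{\bm{\theta}}}

\title{A Scalar Proof of the Minimality of the Moore-Penrose Generalized Inverse of a Singular Fisher Information Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the Fisher information matrix (FIM) is singular, unbiased estimation requires constraints on the parameter. It is known that, if as few constraints as possible are used, the Cram\'er-Rao bound (CRB) with the smallest trace and the smallest eigenvalues is the Moore-Penrose generalized inverse of the FIM. Earlier proofs take the matrix form of the constrained CRB and then compare it with the generalized inverse. In this paper, we replace both stages by one application of the scalar Cauchy-Schwarz inequality, in a direction found by solving $n-1$ homogeneous linear equations in $n$ unknowns. Neither the constrained Cram\'er-Rao inequality nor an eigenvalue interlacing theorem is used.
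\end{abstract}

\section{Introduction} \label{sec_intro}
This paper gives a short proof of the minimum-variance property of $\bm{J}^\dagger$, the Moore-Penrose generalized inverse of a singular Fisher information matrix (FIM) $\bm{J}$. A parameter with a singular FIM has no unbiased estimator of finite variance \cite{Stoica2001}. A common remedy is to constrain the parameter, as when a pilot symbol is fixed in blind channel estimation. If the parameter has $n$ components and $\bm{J}$ has rank $r$, at least $n-r$ constraints are needed, and the resulting Cram\'er-Rao bound (CRB) depends on which ones are chosen.

Li and Yeh prove in \cite[Theorem IV.3]{Li2012} that no choice of $n-r$ constraints gives a total variance below $\tr(\bm{J}^\dagger)$, and that an affine constraint attains this bound. They deduce it from a comparison of individual eigenvalues \cite[Theorem IV.4]{Li2012}. The trace statement appears earlier in the work of de Carvalho and Slock \cite[Section 5.2]{Carvalho1999}. Its least-squares counterpart is the optimality of ``inner constraints'' in geodesy and photogrammetry, which goes back to Meissl; see \cite{Fraser1982,Triggs2000}.

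The proofs known to us have two stages. The first stage differentiates the unbiasedness condition and applies a matrix Cauchy-Schwarz or Schur complement argument. It shows that the covariance matrix dominates $\bm{B}=\bm{U}(\bm{U}^T\bm{J}\bm{U})^{-1}\bm{U}^T$, where the columns of $\bm{U}$ span the tangent space of the constraint set \cite{Stoica1998,Carvalho1999}; see \cite{Do2026} for a recent extension to arbitrary sets. The second stage compares $\bm{B}$ with $\bm{J}^\dagger$. In \cite{Li2012} this is done by passing to $r$-by-$r$ matrices, inverting them, and applying the Poincar\'e separation theorem. The shortest alternative we know is the projection argument of geodesy, which shows that $\bm{P}\bm{B}\bm{P}=\bm{J}^\dagger$ for the orthogonal projector $\bm{P}$ onto the range of $\bm{J}$. This settles the trace, but individual eigenvalues again call for interlacing.

The contribution of this paper is a proof that goes directly from unbiasedness to the eigenvalues of the covariance matrix. Along any unit tangent vector, the product of variance and information is at least one. We choose a tangent vector orthogonal to the leading eigenvectors of \emph{both} the covariance matrix and the FIM, and this scalar inequality becomes the desired eigenvalue bound. The whole argument is the count (\ref{eq_count}) followed by the line (\ref{eq_key}). It does not involve $\bm{B}$, and it inverts only numbers.

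The ingredients are classical. Choosing a vector orthogonal to two families of eigenvectors is the device behind the inequalities of Weyl for sums \cite{Weyl1912} and of Fan for products \cite{Fan1951}, and similar counts prove the interlacing theorems. The scalar inequality is that of Cram\'er and Rao. What we have not found in the literature is their combination as a proof of this theorem.

Section \ref{sec_prelim} sets up the estimation problem. Section \ref{sec_attain} recalls the constraint whose CRB is $\bm{J}^\dagger$. Section \ref{sec_main} defines minimum constraint functions and proves the main theorem. Section \ref{sec_concl} concludes and discusses larger numbers of constraints.

\subsection*{Notation}
All vectors and matrices are real. For a symmetric $n$-by-$n$ matrix $\bm{M}$, we write $\lambda_1(\bm{M})\geq\cdots\geq\lambda_n(\bm{M})$ for its eigenvalues and fix corresponding orthonormal eigenvectors $\bm{v}_1(\bm{M}),\ldots,\bm{v}_n(\bm{M})$. The true parameter value is $\bth$, a generic value is $\bth'$, and $\E$ denotes expectation under $\bth$.

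\section{Preliminaries} \label{sec_prelim}
The two facts in this section are standard. We include their proofs to keep the paper self-contained.

Let the observation $\bm{y}$ have density $p(\bm{y};\bth)$ with $\bth\in\mathbb{R}^n$, and let $\est=\est(\bm{y})$ be an estimator. Define
\begin{equation}
\bm{s}\triangleq\frac{\partial\ln p}{\partial\bth},\qquad
\bm{J}\triangleq\E[\bm{s}\bm{s}^T],\qquad
\bm{e}\triangleq\est-\bth,\qquad
\bm{C}\triangleq\E[\bm{e}\bm{e}^T]. \notag
\end{equation}
We consider estimators with finite $\bm{C}$, since an infinite total variance satisfies any lower bound. We assume the usual regularity conditions of the CRB: $\bm{J}$ is finite, $\E[\bm{s}]=\bm{0}$, and the mean $\bm{\mu}(\bth')\triangleq\int\est(\bm{y})p(\bm{y};\bth')\,d\bm{y}$ is differentiable at $\bth$ with Jacobian $\E[\est\bm{s}^T]=\E[\bm{e}\bm{s}^T]$.

The parameter satisfies $\bm{f}(\bth)=\bm{0}$, where the constraint function $\bm{f}:\mathbb{R}^n\to\mathbb{R}^m$ is differentiable and its Jacobian $\bm{F}$ at $\bth$ has rank $m$. An estimator is \emph{unbiased} if $\bm{\mu}(\bth')=\bth'$ whenever $\bm{f}(\bth')=\bm{0}$. It is \emph{locally unbiased} at $\bth$ if $\E[\bm{e}]=\bm{0}$ and
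\begin{equation}
\E[\bm{e}\bm{s}^T]\,\bm{t}=\bm{t}\qquad\text{whenever }\bm{F}\bm{t}=\bm{0}. \label{eq_unbiased}
\end{equation}
In either case $\bm{C}$ is its covariance matrix. The following lemma is also the starting point of the earlier proofs; see \cite{Marzetta1993} and \cite[Lemma 1]{Carvalho1999}.

\begin{lem} \label{lem_local}
Every unbiased estimator is locally unbiased.
\end{lem}
\begin{proof}
Let $\bm{F}\bm{t}=\bm{0}$. By the implicit function theorem,\footnote{Its usual form asks that $\bm{f}$ be continuously differentiable. Differentiability is enough here, by a known argument (cf.\ \cite{Halkin1974}). Take $\bm{R}$ with $\bm{F}\bm{R}=\bm{I}$. The continuous map $\bm{z}\mapsto\bm{z}-\bm{f}(\bth+\tau\bm{t}+\bm{R}\bm{z})$ is uniformly $o(\tau)$ on the ball $\|\bm{z}\|\leq\tau$. For small $\tau$, Brouwer's theorem therefore gives a fixed point $\bm{z}=o(\tau)$, and we put $\bth_\tau=\bth+\tau\bm{t}+\bm{R}\bm{z}$.} the constraint set contains points $\bth_\tau=\bth+\tau\bm{t}+o(\tau)$ as $\tau\downarrow0$. Differentiating $\bm{\mu}(\bth_\tau)=\bth_\tau$ at $\tau=0$ gives (\ref{eq_unbiased}).
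\end{proof}

Let the columns of $\bm{U}$ be an orthonormal basis of the null space of $\bm{F}$. When $\bm{U}^T\bm{J}\bm{U}$ is nonsingular, the \emph{constrained CRB} of $\bm{f}$ is the matrix \cite{Stoica1998}
\begin{equation}
\bm{B}\triangleq\bm{U}(\bm{U}^T\bm{J}\bm{U})^{-1}\bm{U}^T, \notag
\end{equation}
which does not depend on the basis. We never use the inequality between $\bm{C}$ and $\bm{B}$. To transfer results about estimators to $\bm{B}$, it is enough to know that $\bm{B}$ is itself a covariance matrix.

\begin{lem} \label{lem_B}
For fixed $\bth$, the estimator $\bth+\bm{B}\bm{s}(\bm{y})$ is locally unbiased at $\bth$ and has covariance matrix $\bm{B}$.
\end{lem}
\begin{proof}
Here $\bm{e}=\bm{B}\bm{s}$, so $\E[\bm{e}]=\bm{0}$, $\E[\bm{e}\bm{s}^T]\bm{U}=\bm{B}\bm{J}\bm{U}=\bm{U}$, and $\bm{C}=\bm{B}\bm{J}\bm{B}=\bm{B}$.
\end{proof}

\section{A Constraint Function Whose CRB Is $\bm{J}^\dagger$} \label{sec_attain}
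From now on $\bm{J}$ has rank $r$. We assume $r\geq1$, since for $r=0$ the constraints below fix $\bth$ and all the bounds are zero. Collect the first $r$ eigenvectors of $\bm{J}$ in $\bm{U}_r$, the others in $\overline{\bm{U}}_r$, and the $r$ positive eigenvalues in the diagonal matrix $\bm{\Sigma}$. Then $\bm{J}^\dagger=\bm{U}_r\bm{\Sigma}^{-1}\bm{U}_r^T$, so
\begin{equation}
\lambda_i(\bm{J}^\dagger)=\frac{1}{\lambda_{r+1-i}(\bm{J})}\quad(i\leq r),\qquad
\lambda_i(\bm{J}^\dagger)=0\quad(i>r). \label{eq_eig}
\end{equation}
The following choice of constraint is the one made in \cite{Carvalho1999,Li2012}.

\begin{theorem} \label{thm_attain}
The affine constraint function
\begin{equation}
\bm{f}(\bth')=\overline{\bm{U}}_r^T(\bth'-\bth) \label{eq_affine}
\end{equation}
has constrained CRB $\bm{J}^\dagger$.
\end{theorem}
\begin{proof}
Since $\bm{F}=\overline{\bm{U}}_r^T$, we may take $\bm{U}=\bm{U}_r$. Then $\bm{U}^T\bm{J}\bm{U}=\bm{\Sigma}$ is nonsingular and $\bm{B}=\bm{U}_r\bm{\Sigma}^{-1}\bm{U}_r^T$.
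\end{proof}

\section{Minimality of $\bm{J}^\dagger$} \label{sec_main}
We first recall the class of constraint functions to be compared, and then show that none of them improves on (\ref{eq_affine}).

\subsection{Minimum Constraint Functions}
\begin{defn}[Li and Yeh \cite{Li2012}]
We call $\bm{f}$ a \emph{minimum constraint function} if $\bm{F}$ has full row rank $m=n-r$ and $\bm{U}^T\bm{J}\bm{U}$ is nonsingular.
\end{defn}

The proof of Theorem \ref{thm_attain} shows that (\ref{eq_affine}) is a minimum constraint function.

\subsection{No Minimum Constraint Function Improves on $\bm{J}^\dagger$}
The main theorem is the following.

\begin{theorem} \label{thm_main}
For every minimum constraint function and every unbiased or locally unbiased estimator,
\begin{equation}
\tr(\bm{C})\geq\tr(\bm{J}^\dagger)\qquad\text{and}\qquad\tr(\bm{B})\geq\tr(\bm{J}^\dagger). \notag
\end{equation}
Both are equalities for the constraint function (\ref{eq_affine}) and the locally unbiased estimator $\bth+\bm{J}^\dagger\bm{s}$.
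\end{theorem}

We prove it one eigenvalue at a time.

\begin{theorem} \label{thm_eig}
If $m=n-r$, then every locally unbiased estimator satisfies $\lambda_i(\bm{C})\geq\lambda_i(\bm{J}^\dagger)$ for $i=1,\ldots,n$.
\end{theorem}
\begin{proof}
For $i>r$ the right-hand side is zero, so let $i\leq r$. Choose a unit vector $\bm{t}\in\mathbb{R}^n$ orthogonal to the rows of $\bm{F}$, to the first $i-1$ eigenvectors of $\bm{C}$, and to the first $r-i$ eigenvectors of $\bm{J}$. This is possible because the number of linear conditions is
\begin{equation}
(n-r)+(i-1)+(r-i)=n-1. \label{eq_count}
\end{equation}
By (\ref{eq_unbiased}) and the Cauchy-Schwarz inequality,
\begin{equation}
1=\left(\E\left[(\bm{t}^T\bm{e})(\bm{s}^T\bm{t})\right]\right)^2
\leq(\bm{t}^T\bm{C}\bm{t})(\bm{t}^T\bm{J}\bm{t})
\leq\lambda_i(\bm{C})\,\lambda_{r+1-i}(\bm{J}). \label{eq_key}
\end{equation}
The last step holds because a unit vector orthogonal to the first $k-1$ eigenvectors of $\bm{M}$ has $\bm{t}^T\bm{M}\bm{t}=\sum_{j\geq k}\lambda_j(\bm{M})(\bm{t}^T\bm{v}_j(\bm{M}))^2\leq\lambda_k(\bm{M})$. In view of (\ref{eq_eig}), inequality (\ref{eq_key}) is the claim.
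\end{proof}

\begin{proof}[Proof for Theorem \ref{thm_main}]
By Lemma \ref{lem_local}, Theorem \ref{thm_eig} applies, and summing over $i$ gives the first inequality. The second is its special case for the estimator of Lemma \ref{lem_B}. Under (\ref{eq_affine}), that estimator has $\bm{C}=\bm{B}=\bm{J}^\dagger$ by Theorem \ref{thm_attain}.
\end{proof}

The matrix statement \cite[Theorem IV.4]{Li2012} is also a special case.

\begin{cor}
Let $\bm{J}$ be any $n$-by-$n$ nonnegative-definite matrix of rank $r$, and let $\bm{V}$ be an $n$-by-$r$ matrix with orthonormal columns such that $\bm{V}^T\bm{J}\bm{V}$ is nonsingular. Then
\begin{equation}
\lambda_i\left(\bm{V}(\bm{V}^T\bm{J}\bm{V})^{-1}\bm{V}^T\right)\geq\lambda_i(\bm{J}^\dagger),\qquad i=1,\ldots,n. \notag
\end{equation}
\end{cor}
\begin{proof}
The model $\bm{y}\sim\mathcal{N}(\bm{J}^{1/2}\bth,\bm{I})$ has FIM $\bm{J}$. Confine the parameter to the range of $\bm{V}$ by $n-r$ linear constraints, so that we may take $\bm{U}=\bm{V}$. Apply Theorem \ref{thm_eig} to the estimator of Lemma \ref{lem_B}.
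\end{proof}

\begin{rem}
The equality established in \cite{Li2012} is $\bm{B}=\bm{J}^\dagger$. As with any CRB, whether an estimator unbiased on the whole constraint set reaches the bound depends on the model. For $\bm{y}\sim\mathcal{N}(\bm{H}\bth,\bm{I})$ one does: the estimator $\bth+\bm{J}^\dagger\bm{s}$ has mean $\bth+\bm{J}^\dagger\bm{J}(\bth'-\bth)$ under $\bth'$, which equals $\bth'$ on the zero set of (\ref{eq_affine}). For $y\sim\mathcal{N}(\sqrt{\theta_1},1)$ with $\theta_1>0$ and $\theta_2$ fixed by the constraint, none does. By completeness, the only unbiased estimator of $\theta_1$ is $y^2-1$, whose variance $4\theta_1+2$ exceeds $\tr(\bm{J}^\dagger)=4\theta_1$.
\end{rem}

\section{Conclusions and Discussions} \label{sec_concl}
The minimality of $\bm{J}^\dagger$, in trace and in every eigenvalue, is the scalar Cram\'er-Rao inequality applied in a well-chosen tangent direction. The only property of a minimum constraint function that enters the choice of direction is its number of components.

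For this reason the proof also covers larger numbers of constraints, a case raised at the end of \cite{Li2012}. For any $m<n$, put $d=n-m$ and replace $r$ by $d$ in the choice of $\bm{t}$. Then (\ref{eq_key}) reads
\begin{equation}
\lambda_i(\bm{C})\,\lambda_{d+1-i}(\bm{J})\geq1,\qquad i=1,\ldots,d. \notag
\end{equation}
The case $i=1$ forces $\lambda_d(\bm{J})>0$, which recovers the fact that at least $n-r$ constraints are necessary. Dividing and summing over $i$ gives
\begin{equation}
\tr(\bm{C})\geq\sum_{j=1}^{d}\frac{1}{\lambda_j(\bm{J})}. \notag
\end{equation}
The estimator of Lemma \ref{lem_B} attains this value when the constraints fix the components of the parameter along the last $m$ eigenvectors of $\bm{J}$, because then $\bm{B}=\sum_{j\leq d}\bm{v}_j(\bm{J})\bm{v}_j(\bm{J})^T/\lambda_j(\bm{J})$. This extension can also be obtained by the two-stage method of \cite{Li2012}.

\begin{thebibliography}{99}

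\bibitem{Stoica2001}
P.~Stoica and T.~L. Marzetta, ``Parameter estimation problems with singular information matrices,'' \emph{IEEE Trans. Signal Process.}, vol.~49, pp.~87--90, 2001.

\bibitem{Li2012}
Y.-H. Li and P.-C. Yeh, ``An interpretation of the Moore-Penrose generalized inverse of a singular Fisher information matrix,'' \emph{IEEE Trans. Signal Process.}, vol.~60, pp.~5532--5536, 2012, arXiv:1107.1944.

\bibitem{Carvalho1999}
E.~de~Carvalho and D.~T.~M. Slock, ``Cram\'er-Rao bounds for blind multichannel estimation,'' manuscript dated Dec. 1999, arXiv:1710.01605.

\bibitem{Fraser1982}
C.~S. Fraser, ``Optimization of precision in close-range photogrammetry,'' \emph{Photogramm. Eng. Remote Sens.}, vol.~48, pp.~561--570, 1982.

\bibitem{Triggs2000}
B.~Triggs, P.~F. McLauchlan, R.~I. Hartley, and A.~W. Fitzgibbon, ``Bundle adjustment: A modern synthesis,'' in \emph{Vision Algorithms: Theory and Practice}, Lecture Notes in Computer Science, vol.~1883. Springer, 2000, pp.~298--372.

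\bibitem{Stoica1998}
P.~Stoica and B.~C. Ng, ``On the Cram\'er-Rao bound under parametric constraints,'' \emph{IEEE Signal Process. Lett.}, vol.~5, pp.~177--179, 1998.

\bibitem{Do2026}
H.~Do and A.~Lozano, ``Cramer-Rao bound for arbitrarily constrained sets,'' 2026, arXiv:2601.19539.

\bibitem{Weyl1912}
H.~Weyl, ``Das asymptotische Verteilungsgesetz der Eigenwerte linearer partieller Differentialgleichungen,'' \emph{Math. Ann.}, vol.~71, pp.~441--479, 1912.

\bibitem{Fan1951}
K.~Fan, ``Maximum properties and inequalities for the eigenvalues of completely continuous operators,'' \emph{Proc. Nat. Acad. Sci. U.S.A.}, vol.~37, pp.~760--766, 1951.

\bibitem{Marzetta1993}
T.~L. Marzetta, ``A simple derivation of the constrained multiple parameter Cramer-Rao bound,'' \emph{IEEE Trans. Signal Process.}, vol.~41, pp.~2247--2249, 1993.

\bibitem{Halkin1974}
H.~Halkin, ``Implicit functions and optimization problems without continuous differentiability of the data,'' \emph{SIAM J. Control}, vol.~12, pp.~229--236, 1974.

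\end{thebibliography}

\end{document}
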